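# K-sets⁺: Tight Smoothed Bounds on the Number of Iterations for Data Points with a Sparse Similarity Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Chang, Lee and Liou proved that their K-sets⁺ algorithm stops after finitely many iterations on every symmetric similarity matrix. In this paper, we bound the number of iterations when the matrix is slightly noisy. Suppose that the off-diagonal entries are arbitrary numbers in $[-1,1]$, with at most $D$ nonzero ones per row, and that the $n$ diagonal entries are independent with densities at most $\phi$. We show that the expected number of iterations from the worst initial partition is at most $\mathrm{poly}(n,\phi)\,K^{O(\min\{K+D,\sqrt n\})}$. We then show that the exponent is optimal for every fixed $K\ge3$. The algorithm, with its own cyclic order, can need $2^{\Omega(\min\{D,\sqrt n\})}$ iterations even if the matrix has $O(n)$ nonzero entries and all of them are random. For such $K$, the smoothed complexity is therefore polynomial exactly when $D=O(\log n)$. We also sharpen the performance guarantee of the algorithm.

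**keywords:** Clustering; local search; smoothed analysis

## I. Introduction

Many clustering algorithms improve a partition by reassigning one data point at a time. The K-sets algorithm [2] does so in a metric space, and the K-sets⁺ algorithm [1] does so for any symmetric similarity matrix. The main theorem of [1] says that K-sets⁺ reaches a local optimum in finitely many iterations, and that in a semi-metric space any two output sets are clusters when viewed in isolation. An iteration costs $O(Kn+m)$ for a matrix with $m$ nonzero entries. However, the proof in [1] bounds the number of iterations only by the number of partitions, which is at most $K^n$.

The reassignment rule of K-sets⁺ is the kernel form of Hartigan's method [3], [4]. That method can need exponentially many steps even for $K=2$ [5], so it is natural to turn to smoothed analysis [6]. The closest result is due to Manthey and van Rhijn [7]. For points in $\mathbb R^d$ with Gaussian noise of deviation $\sigma$ and $4Kd\le n$, they obtained the bound $K^{12Kd}\,\mathrm{poly}(n,K,d,1/\sigma)$. This does not cover a general similarity matrix, even a sparse one, since its Euclidean representation may need about $n$ dimensions.

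More is known for Max-Cut and Max-$K$-Cut, whose objectives are not divided by the set sizes. There the smoothed complexity of single-point moves is polynomial for logarithmic degree [8], [9]. For fixed $K$, it is at most quasi-polynomial on every graph [10], [11]. These analyses use the fact that the gain of a move depends only on the edges at the moving point. This fails for K-sets⁺, where the gain depends on every entry inside the two sets involved.

Our first contribution (Theorem 3) is an explicit bound on the number of iterations. It needs noise only on the diagonal, so sparsity is preserved. The bound is polynomial for fixed $K$ and logarithmic degree, and it is subexponential for every $K$ and every degree. The proof combines the rank method of [10] with the rounding of the contribution of stationary points, as in [7], [12]. The new ingredient is a rank bound that comes from the set sizes alone (Lemma 2). Theorem 3 also gives a sharper performance guarantee, obtained by retaining two factors that are discarded in [1].

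Our second contribution (Theorem 6) is a matching lower bound for every fixed $K\ge3$. It shows that dividing by the set sizes raises the smoothed complexity from at most quasi-polynomial to $2^{\Theta(\sqrt n)}$. The closest lower bound is that of Michel and Scott [13], who obtained $2^{\Omega(\sqrt n)}$ for Max-Cut when three vertices may move at once and an adversary picks the moves. We borrow their use of Lueker's subset-sum theorem [14] to tune the neighborhood of a point. The pattern in which each level restarts the next one twice follows [16], [7], and the use of normalization to force nearly equal sizes appears in [5]. Our construction moves one point at a time, and the algorithm itself picks every move.

## II. Clustering with a perturbed similarity measure

### A. The K-sets⁺ algorithm

Let $G=(g(x,y))$ be a symmetric matrix on a set $\Omega$ of $n$ points, and let $2\le K\le n$. Write $g(S,S')=\sum_{x\in S}\sum_{y\in S'}g(x,y)$. For a partition into nonempty sets $S_1,\dots,S_K$, let
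$$n_k=|S_k|,\qquad F_k=g(S_k,S_k)/n_k,\qquad F=\sum_{k=1}^K F_k .$$
A *move* takes a point $x$ from a set $S_i$ with $n_i\ge2$ to another set $S_j$. Its *gain*, the change in $F$, is
$$\frac{\beta_j-F_j}{n_j+1}-\frac{\beta_i-F_i}{n_i-1},\qquad\text{where }\ \beta_k=g(x,x)+2g(x,S_k\setminus\{x\}).\tag{1}$$

By [1, Appendix A], the gain is the difference of the two adjusted $\Delta$-distances of $x$. The algorithm can therefore be described as follows. One *iteration* examines the points in a fixed order and gives each point its move of largest gain, if that gain is positive. The algorithm stops after an iteration with no move.

Call a sequence of moves *improving* if all its gains are positive. Let $T(G)$ be the greatest length of an improving sequence, over all initial partitions. The number $I$ of iterations is at most $T(G)+1$.

### B. Perturbed similarity matrices

**Definition 1 (Perturbed matrix).** A symmetric matrix $G$ with entries in $[-1,1]$ is *$(\phi,D)$-perturbed* if it has the following two properties.

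- **(P1)** Each row has at most $D$ nonzero off-diagonal entries.
- **(P2)** Given the off-diagonal entries, the diagonal entries are independent and have densities bounded by $\phi$.

The off-diagonal entries may be random or adversarial. To interpret the noise, let
$$d(x,y)=\tfrac12\big(g(x,x)+g(y,y)\big)-g(x,y),\tag{2}$$
as in the duality of [1]. Adding $\xi_x$ to each $g(x,x)$ adds $(\xi_x+\xi_y)/2$ to $d(x,y)$ for $x\ne y$. For latency data, this is a small random access delay at each server.

### C. Convergence and performance guarantee

For a sequence of moves, let $p_t(x)$ be the reciprocal of the size of the set containing $x$ after step $t$. This is the coefficient of $g(x,x)$ in $F$. The following lemma shows that many moving points produce many linearly independent gains.

**Lemma 2.** Let $Z$ be the set of points that move in an improving sequence, and let $H$ be the matrix with rows $p_t-p_{t-1}$.

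(i) If $|Z|\ge7r$, then $H$ has an $r\times r$ minor of absolute value at least $(2n^2)^{-r}$.

(ii) If $|Z|\ge3r+2K$, then $H$ has such a minor within the columns indexed by $Z$.

Let $\bar d_{ij}=d(S_i,S_j)/(n_in_j)$. For $n_i\ge2$, let $\hat d_i=d(S_i,S_i)/(n_i(n_i-1))$ be the average of $d$ over pairs of *distinct* points of $S_i$. Lemma 2 and the next theorem are proved in Appendix A.

**Theorem 3.**

(i) If $G$ is $(\phi,D)$-perturbed, then
$$\mathbb E[T(G)]\le\min\Big\{200\,\phi^2n^{16}K^{8D+40K},\ \ 9\,\phi\,n^{10}K^{22\lceil\sqrt n\rceil}\Big\}.$$

(ii) For every symmetric matrix $G$, any two output sets $S_i,S_j$ of K-sets⁺ with $n_i,n_j\ge2$ satisfy
$$2\bar d_{ij}-\hat d_i-\hat d_j\ \ge\ \frac{|\hat d_i-\hat d_j|}{\max\{n_i,n_j\}}.\tag{3}$$
If $n_i\ge2$ and $n_j=1$, then $\bar d_{ij}\ge\hat d_i$.

In a semi-metric space we have $\hat d_i\ge\bar d_{ii}\ge0$. Part (ii) thus implies the guarantee $2\bar d_{ij}-\bar d_{ii}-\bar d_{jj}\ge0$ of [1]. For a general similarity measure, [1] first adds a constant to all distances between distinct points. Every partition meets that guarantee once the constant is large enough, whereas (3) is unaffected by such a constant.

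### D. Computational complexity

The implementation in [1] takes time $O((Kn+m)I)$. By Theorem 3(i), its expected total time is polynomial in $n$ and $\phi$ whenever $(K+D)\log K=O(\log n)$. This includes fixed $K$ with $D=O(\log n)$, as well as $K,D=O(\log n/\log\log n)$. Without any restriction on $K$ or $D$, the expected time is $\phi\,n^{O(\sqrt n)}$. These bounds hold even if the initial partition and the order of the points are chosen after the noise is seen.

## III. Beyond logarithmic degree

### A. Token systems

Consider three sets, two of size $u$ and one of size $u+1$, and put a token on the large one. A point that leaves the large set carries the token with it. We first build a long run in an abstract version of this process.

**Definition 4 (Token system).** A *$\theta$-token system* has three *sites* $1,2,3$, an ordered finite set of *pieces*, and a vector $v_0\in\mathbb R^3$.

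- Each piece $x$ *admits* two sites $i,j$, called its *home* and *away* sites. It has a vector $v(x)\in\mathbb R^3$ satisfying $v_k(x)=\theta\,(v_i(x)+v_j(x))$, where $k$ is the remaining site.
- For some pairs of pieces, one of their four joint placements is *excluded*.

A *state* places each piece at a site it admits, and places the token at some site $\mu$. Its *value* is $V_\mu$, where
$$V=v_0+\sum_{x\text{ away}}v(x).$$
A *legal move* takes a piece at the token's site to the piece's other site, together with the token, and creates no excluded placement. The *run* examines the pieces cyclically and moves the examined piece whenever this is legal and increases the value.

The following lemma is proved in Appendix B.

**Lemma 5.** There are constants $M$ and $\theta_0>0$ with the following property. For $L\ge1$ and $|\theta-\frac12|\le\theta_0$, there is a $\theta$-token system with $16L+6$ pieces and vectors of norm $O(M^L)$. From a suitable state, its run has an initial segment in which

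(i) some piece moves at least $2^L$ times, and

(ii) every legal move examined would change the value by at least $1$ in absolute value.

### B. A matching lower bound

In Appendix C we realize this system by a random sparse matrix.

**Theorem 6.** There are constants $c_0,c_1>0$ with the following property. Fix $K\ge3$, let $n\to\infty$ with $n\equiv K+1\pmod 3$, and let $D\ge c_0\log n$. There is an $(n^4,D)$-perturbed matrix such that

(i) it has $O(n)$ nonzero entries, at fixed positions, and up to symmetry they are independent and uniform on intervals;

(ii) with probability $1-o(1)$, there is an initial partition from which K-sets⁺ takes at least $2^{c_1\min\{D,\sqrt n\}}$ iterations.

Theorems 3(i) and 6 together give the following.

**Corollary 7.** Fix $K\ge3$, let $\phi=n^4$, and let $n$ and $D$ be as in Theorem 6. The largest expected number of iterations from a worst initial partition, over $(\phi,D)$-perturbed matrices, is $2^{\Theta(\min\{D,\sqrt n\})}$.

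## IV. Conclusion

We replaced the finite convergence of K-sets⁺ by a smoothed bound whose exponent is optimal, up to a constant factor, for every fixed $K\ge3$. The relevant measure of sparsity is the number of nonzero entries per row, as $m=O(n)$ alone does not give polynomial time. We did not optimize the polynomial factors. Our lower bound uses an initial partition that depends on the matrix. It leaves open the case $K=2$ with large $D$, as well as the behavior from a random initial partition.

## Appendix A

This appendix proves Lemma 2 and Theorem 3.

**Proof of Lemma 2.** A *test* is a unit vector $e_y$, or a vector $e_x-e_y$ with $x,y$ initially in the same set. A step *triggers* a test $w$ if it is the first step to change $\langle p_t,w\rangle$. That change has the form $1/a-1/b$ with distinct $a,b\le n$, so its absolute value is at least $n^{-2}$.

Suppose that $r$ distinct steps trigger tests. Multiplying their rows of $H$ by these tests gives a triangular matrix whose determinant is at least $n^{-2r}$ in absolute value. By multilinearity, this determinant is a signed sum of at most $2^r$ minors of $H$, in columns used by the tests. It therefore suffices to find $r$ triggering steps.

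Let $\kappa\le K$ be the number of initial sets that meet $Z$. Say that a step *touches* the two sets it changes. The first step touching a set triggers $e_y$, where $y$ is any member of that set other than the moving point. This gives at least $\kappa/2$ triggering steps.

Now order the points of $Z$ initially in $S_k$ by their first moves. Let $y$ be the last one, and let $x$ be any of them other than the last two. Let $t_x$ be the first move of $x$, and let $t'_x$ be the next step touching $S_k$. Then $y$ stays in $S_k$ through step $t'_x$. We claim that $e_x-e_y$ is triggered at a step $\tau_x\in[t_x,t'_x]$.

Suppose not. Between these two steps the size of $S_k$ is constant, and hence so is the size of the set containing $x$. Thus no other point enters or leaves a set while $x$ is in it. Step $t'_x$ must return $x$ to $S_k$. Indeed, a move of another point would change the size of $S_k$ by $\pm1$ and the size of the set containing $x$ by $0$ or $\mp1$.

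Let $J(S)$ be the change in the term $g(S,S)/|S|$ when $x$ joins $S$. A move of $x$ from $S\cup\{x\}$ to $S'$ has gain $J(S')-J(S)$. The point $x$ leaves each intermediate set as it found it, and it finds $S_k$ as it left it. Hence the gains of its moves in $[t_x,t_x']$ sum to zero. This contradiction proves the claim.

At most three points $x$ have the same $\tau_x=\tau$. At most one of them has $t_x=\tau$. For any other, step $\tau$ touches the initial set or the current set of $x$, and $x$ made the latest earlier move touching that set. This identifies at most one point for each of the two touched sets.

Thus at least $(|Z|-2\kappa)/3$ steps trigger tests supported on $Z$, which proves (ii). If $|Z|\ge7r$, then $\max\{\kappa/2,(|Z|-2\kappa)/3\}\ge r$, which proves (i). ∎

**Proof of Theorem 3(i).** Condition on the off-diagonal entries. An *$s$-block* is an improving sequence in which exactly $s$ points move, one of them only in the last step. No partition repeats, so an $s$-block has at most $K^s$ steps. The same holds for an improving sequence with fewer than $s$ moving points.

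Let $\varepsilon^*$ be the least total gain of an $s$-block, with $\varepsilon^*=\infty$ if there is none. Since $|F|\le n$, cutting an improving sequence greedily into blocks gives
$$T(G)\le K^s(1+2n/\varepsilon^*).$$
Suppose that $\Pr(\varepsilon^*\le\varepsilon)\le(\Lambda\varepsilon)^h$ for all $\varepsilon\le1$, where $\Lambda\ge1$ and $h\ge2$. Integrating the tail gives $\mathbb E[1/\varepsilon^*]\le2\Lambda$, and so
$$\mathbb E[T(G)]\le K^s(1+4n\Lambda).\tag{4}$$

We will also use the following fact. If $r$ fixed affine forms in the diagonal entries have a minor as in Lemma 2, then their joint density is at most $(2n^2\phi)^r$. This follows by conditioning on the entries outside the columns of the minor and changing variables.

*The second bound.* Take $r=\lceil\sqrt n\rceil$ and $s=7r$. In an $s$-block, select $r$ steps by Lemma 2(i). Their gains, as affine forms, are determined by the initial partition, the set $Z$, and the positions of the points of $Z$ before and after each selected step. If the block gains at most $\varepsilon$, all these forms lie in $(0,\varepsilon]$. The union bound gives
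$$\Pr(\varepsilon^*\le\varepsilon)\le K^nn^sK^{2rs}(2n^2\phi\varepsilon)^r\le(2\phi n^9K^{15r}\varepsilon)^r.$$
Now apply (4).

*The first bound.* Take $r=2K$ and $s=8K$, and select $r$ steps by Lemma 2(ii). The sets $U_k=S_k\setminus Z$ are constant during the block. Record the following data:

- the set $Z$ and the sizes $|U_k|$, with at most $n^{9K}$ possibilities;
- the positions of the neighbors of $Z$ outside $Z$, with at most $K^{8KD}$ possibilities;
- the positions of the points of $Z$ before and after each selected step, with at most $K^{32K^2}$ possibilities;
- each $g(U_k,U_k)$ rounded to the nearest multiple of $\varepsilon$, with at most $(3n^2/\varepsilon)^K$ possibilities.

A selected gain is an affine form in $(g(x,x))_{x\in Z}$, plus two terms $g(U_k,U_k)$ with coefficients of absolute value at most $1/2$. The first three items determine the form and the coefficients. If the gain lies in $(0,\varepsilon]$, then the form lies in an interval of length $2\varepsilon$ determined by the record. Summing over the records whose forms have the required minor gives
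$$\Pr(\varepsilon^*\le\varepsilon)\le n^{9K}K^{8KD+32K^2}\Big(\frac{3n^2}{\varepsilon}\Big)^K(4n^2\phi\varepsilon)^{2K}=\big(48\phi^2n^{15}K^{8D+32K}\varepsilon\big)^K.$$
Again apply (4). ∎

**Proof of Theorem 3(ii).** By (2), $F=\operatorname{tr}G-\sum_kd(S_k,S_k)/n_k$. Thus $G$ and the matrix $-d$ give the same gains. Let $n_i\ge2$. As in [1], average the nonpositive gains (1) of the moves to $S_j$ over $x\in S_i$. Computing them with $-d$ yields
$$\hat d_i-\frac{2n_j\bar d_{ij}-(n_j-1)\hat d_j}{n_j+1}\le0,$$
where the term with $\hat d_j$ is absent if $n_j=1$. This settles the case $n_j=1$. Otherwise it rearranges to
$$2\bar d_{ij}-\hat d_i-\hat d_j\ge(\hat d_i-\hat d_j)/n_j.$$
Naming the two sets so that $\hat d_i\ge\hat d_j$ gives (3). ∎

## Appendix B

This appendix proves Lemma 5. We first take $\theta=1/2$. The constant $M$ is large, and the constants in $O(\cdot)$ do not depend on $M$ or $L$.

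**The pieces.** There are levels $0,\dots,L$. Each level has its own names for the sites: the names $1$ and $3$ are exchanged between consecutive levels.

A level $\ell\ge1$ has two *phases*, with scales $\lambda=M^\ell$ and $\lambda=2M^\ell$. Each phase has its own copy of the eight pieces in Table I. A subscript denotes the phase when needed. We call $A,B,C$ *batteries* and the other pieces *controllers*.

Set $v(x)=\lambda(\alpha\mathbf 1+w)$, where $\mathbf 1=(1,1,1)$. To $v(W)$ add a further $10M^{\ell-1}\mathbf 1$. The level contributes $M^\ell(-2,0,2)$ to $v_0$.

*Table I. The pieces of one phase.*

| piece | home → away | $\alpha$ | $w$ |
|---|---|---|---|
| $A$ | 1 → 2 | 100 | (1, −1, 0) |
| $B$ | 2 → 3 | 100 | (0, 1, −1) |
| $C$ | 3 → 1 | 100 | (−3, 0, 3) |
| $P$ | 1 → 3 | −4 | (−1, 0, 1) |
| $Q$ | 1 → 3 | −7 | (4, 0, −4) |
| $X$ | 1 → 2 | 5.5 | (10, −10, 0) |
| $Y$ | 2 → 3 | 2 | (0, 16, −16) |
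| $W$ | 1 → 3 | −4 | (4, 0, −4) |

Level $0$ has only the six batteries, with the sites in Table I, and contributes nothing to $v_0$. Their vectors are $100\cdot\mathbf 1$, plus $(-4,0,4)$ for $C_1$ and $C_2$. All vectors satisfy Definition 4 with $\theta=1/2$.

The *profile* $\pi^\ell$ is the contribution of level $\ell$ to $V$, shifted by a multiple of $\mathbf 1$ to have sum zero. When a piece of another level moves from $i$ to $j$, level $\ell$ contributes $\pi^\ell_j-\pi^\ell_i$ to the gain in value. Put
$$\rho_\ell=(\pi^\ell_3-\pi^\ell_1)/M^\ell.$$

**The schedule.** A level is *spent* if its controllers are home and its batteries are away. A *round* of level $\ell$ starts with all its pieces home, all lower levels spent, and the token at its site $1$. It ends with levels $0,\dots,\ell$ spent and the token at the same site.

In a round of level $0$, the batteries go away in the pattern $A,B,C,A,B,C$. A round of level $\ell\ge1$ performs Table II for phase 1 and then for phase 2. Single and double primes denote the batteries of level $\ell-1$ with subscripts 1 and 2. Each phase brings all six of them home. Sites are named as in level $\ell$.

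*Table II. One phase, starting from the profile $(-2,0,2)$. Profiles and gains are in units of $\lambda$. Gains omit an error $O(M^{\ell-1})$.*

| step | move | profile afterwards | gain |
|---|---|---|---|
| 1 | $P$: 1 → 3 | (−3, 0, 3) | 1 |
| 2 | $C$: 3 → 1 | (−6, 0, 6) | 91 |
| 3 | $Q$: 1 → 3 | (−2, 0, 2) | 1 |
| 4 | $P$: 3 → 1 | (−1, 0, 1) | 1 |
| 5 | $B'$: 1 → 2 | unchanged | 1 |
| 6 | $A'$: 2 → 3 | unchanged | 1 |
| 7 | $Q$: 3 → 1 | (−5, 0, 5) | 1 |
| 8 | $X$: 1 → 2 | (5, −10, 5) | 0.5 |
| 9 | $Y$: 2 → 3 | (5, 6, −11) | 1 |
| 10 | $C'$: 3 → 1 | unchanged | 16 |
| 11 | $B''$: 1 → 2 | unchanged | 1 |
| 12 | $B$: 2 → 3 | (5, 7, −12) | 82 |
| 13 | $Y$: 3 → 2 | (5, −9, 4) | 1 |
| 14 | $A''$: 2 → 3 | unchanged | 13 |
| 15 | $C''$: 3 → 1 | unchanged | 1 |
| 16 | $A$: 1 → 2 | (6, −10, 4) | 85 |
| 17 | $X$: 2 → 1 | (−4, 0, 4) | 0.5 |
| 18 | $W$: 1 → 3 | (0, 0, 0) | see (5) |
| – | a round of level $\ell-1$ | unchanged | – |
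| 19 | $W$: 3 → 1 | (−4, 0, 4) | see (5) |

Phase 1 ends with the profile that phase 2 requires. The full schedule is one round of level $L$, and it contains $2^L$ rounds of level $0$.

During a round of level $\ell$, every higher level is between steps 18 and 19 and has profile zero. The tabulated gain of a move $i\to j$ is therefore the new $\pi_j$ minus the old $\pi_i$. For a piece of level $\ell$, we add $\alpha$ when it goes away and subtract $\alpha$ when it goes home.

For $W$ the terms of order $M^\ell$ cancel. Its gain is
$$\pm(10-\rho_{\ell-1})M^{\ell-1}+O(M^{\ell-2}),\tag{5}$$
with the plus sign for going away, and with no error term if $\ell=1$. We have $\rho_{\ell-1}\in\{0,4\}$ at step 18 and $\rho_{\ell-1}=16$ at step 19. Hence all steps of Table II have positive gain.

**The exclusions.** A controller $x$ *pins* another piece $y$ of the same or a lower level if $y$ does not move while $x$ is away in the schedule. Then $y$ is at the same site whenever $x$ is away. We exclude the placement with $x$ away and $y$ at its other site.

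If two controllers pin each other, both exclusions read "both away". Thus each pair has at most one exclusion. The schedule violates none of them. Note that $W$ pins all other pieces of its level and no lower piece.

**The order.** Concatenate the following three lists.

1. For $\ell=1,\dots,L$: the pieces $C_1,Q_1,X_1,Y_1,W_1,P_2,C_2,Q_2,X_2,Y_2,W_2$ of level $\ell$.
2. For $\ell=L,\dots,1$: the piece $P_1$ of level $\ell$.
3. For $\ell=0,\dots,L$: the pieces $A_1,A_2,B_1,B_2$ of level $\ell$, followed by $C_1,C_2$ if $\ell=0$.

Rotate this cyclic order so that it starts at $P_1$ of level $L$.

**The run follows the schedule.** We use induction on the steps. During a round of level $\ell$, the only unpinned pieces of higher levels are the copies of $W$ that are away. For those of level $\ell'\ge\ell+2$ we have $\rho_{\ell'-1}=0$, so going home has negative gain by (5). Call the remaining one $W^+$; it is absent if $\ell=L$. It sits at site $1$ of level $\ell$, and its gain is negative if $\rho_\ell\le8$.

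Let $\ell=0$. A battery gains at least $80$ by going away and loses at least $80$ by going home. The token therefore travels twice around the sites. Its three visits to site $1$ have $\rho_0=0,8,16$, so $W^+$ moves exactly at the end.

Now let $\ell\ge1$. The order alone settles the following steps.

- *Steps 3, 8, 9, and step 1 of phase 2.* The scheduled piece is examined immediately after the previous mover.
- *Step 18.* Only $Y$ is examined in between, and it is not at the token's site.
- *Step 1 of phase 1.* For $\ell=L$ this is the start of the run. Otherwise, only higher pieces other than $W^+$ are examined in between.
- *The return of $W^+$.* Only pieces pinned by $W^+$ are examined between $W_2$ and $W^+$.

Before each remaining step (2, 4–7 and 10–17), one of $P,Q,X,Y$ is away. The token is at site $1$ only before steps 5, 11 and 16. There $\rho_\ell\le4$, so $W^+$ stays. Among levels at most $\ell$, these four controllers leave only the following pieces unpinned:
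$$\begin{aligned}
P&:\ P,C,Q; & Q&:\ Q,P,B',A';\\
Y&:\ Y,C',B'',B; & X&:\ X,Y,C',B'',B,A'',C'',A.
\end{aligned}$$

Undoing the previous step has negative gain. Apart from the previous mover and the scheduled piece, an unpinned piece is at the token's site only in four cases.

- *Before step 14: $X$ and $B''$.* Moving $X$ has gain $-1.5$ in the units of Table II. Starting from $Y$, the scheduled piece $A''$ is examined before $B''$.
- *Before step 15: $B$.* Its gain is $-114$.
- *Before step 16: $C'$.* Its gain is $-1$.
- *Before step 17: $Y$ and $B''$.* Moving $Y$ is illegal, because $Y$ pins $A$ at home. Starting from $A$, the scheduled piece $X$ is examined before $B''$.

This proves (i). For large $M$, every legal move examined has gain at least $2$ in absolute value, which proves (ii).

**Other values of $\theta$.** In each $v(x)$, replace the coordinate of the site not admitted by $x$ with $\theta$ times the sum of the other two. Then, for phases 1 and 2 in turn, restore the zero profile after step 18. To do so, add a multiple of $(1,-1,0)$ to $v(A)$ and a multiple of $(1,0,-1)$ to $v(W)$. These additions preserve the condition in Definition 4.

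The vectors of level $\ell$ change by $O(\theta_0M^\ell)$. Levels between steps 18 and 19 still contribute exactly zero to the gains of pieces of other levels. Every gain used above involves only levels up to some $\ell$ and has absolute value $\Omega(M^{\ell-1})$. For a sufficiently small constant $\theta_0$, each such gain changes by at most half of its absolute value. Hence (i) and (ii) remain true. ∎

## Appendix C

This appendix proves Theorem 6.

**Subset sums.** Lueker's theorem [14] (see also [15, Theorem 1]) gives a constant $c_2$ with the following property. Let $0<\varepsilon<1/3$, and take at least $c_2\log(1/\varepsilon)$ independent uniform variables on $[-1,1]$. With probability at least $1-\varepsilon$, every $z\in[-\frac12,\frac12]$ is within $\varepsilon$ of a subset sum. We use the following consequence.

(S) *Let $N\ge c_3\log(1/\varepsilon)$ for a suitable constant $c_3$. Take $N$ independent variables, each uniform on an interval of length $4$ that contains $[-1,1]$. With probability $1-O(\varepsilon)$, every $z$ with $|z|\le N/256$ is within $\varepsilon$ of a subset sum.*

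Indeed, Chernoff's bound gives the following with probability $1-O(\varepsilon)$. The first half of the variables has at least $N/64$ values in each of $[\frac14,\frac12]$ and $[-\frac12,-\frac14]$. The second half has at least $N/8$ values in $[-1,1]$. Adding values from the first half greedily brings the sum within $\frac12$ of $z$. The values of the second half that lie in $[-1,1]$ are conditionally independent and uniform there, so Lueker's theorem handles the remainder.

**Parameters.** Write $n=3u+K-2$ and $L=\lfloor c\min\{D,\sqrt u\}\rfloor$, where $c$ is a small constant. Choose $c_0$ so that $L\ge\log u$. Take the system of Lemma 5 with $\theta=(u+1)/(2u+1)$, and let $s=16L+6$. Put
$$\gamma=u^{-2},\qquad\delta=u^{-4},\qquad\eta=u^{-7}M^{-L},\qquad\varepsilon=\eta u^{-3}.$$
Let $N=\lceil c_3\log(1/\varepsilon)\rceil=O(L)$ and $q=\lfloor(u-s)/2\rfloor$.

**The points.** The sets $S_1,S_2,S_3$ are the three sites. They contain the pieces in their initial placement. Each also contains $q$ *pairs* of points. We add $O(s)$ further points, called *pads*, so that the token's set has size $u+1$ and the other two have size $u$. The remaining $K-3$ points form singleton sets. The pieces are examined in the order given by the token system.

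A *switch* consists of two pairs $R,R'$ lying in two different sets. *Flipping* the switch exchanges them. We designate two kinds of switches, all disjoint.

- For each piece $x$ and each site $k$ it admits, there are $N$ *piece switches*. They have $R'$ in $S_k$ and $R$ in the set not admitted by $x$.
- For $k=1,2$, there are $N$ *balancing switches*. They have $R'$ in $S_k$ and $R$ in $S_3$.

The initial partition will be obtained by flipping some of the switches.

**The entries.** The following entries are independent and uniform on the stated intervals. All other entries are zero.

- Diagonal entries lie in $[-\delta,\delta]$.
- The entry joining the two points of a pair lies in $[1-\delta,1+\delta]$. For the pair $R$ of a balancing switch, it lies in $[1-\gamma,1+\gamma]$ instead.
- For each site it admits, a piece is joined to one point of a pair in that set by an entry in $[\frac34-\delta,\frac34+\delta]$. Each pad is joined in the same way to a pair in its own set. These pairs are distinct and belong to no switch.
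- In each piece switch of $x$, one point of $R$ is joined to $x$ by an entry in $[-\gamma,\gamma]$.
- Two pieces with an exclusion are joined by an entry in $[\delta,3\delta]$ or in $[-3\delta,-\delta]$. The sign is fixed below.

We need $O(sN)=O(L^2)$ designated pairs, and these are available if $c$ is small. There are $O(n)$ nonzero entries, and each row has $O(L)\le D$ of them. Halving the matrix does not affect the algorithm and makes the matrix $(n^4,D)$-perturbed. We compute with the unhalved matrix.

**The objective.** Consider placements in which each piece is at a site it admits. Let $z_x^k$ be the indicator of $x\in S_k$.

Let $\chi$ be the indicator of the excluded placement of $x$ and $y$. For a site $k$ admitted by both, $z_x^kz_y^k$ equals $\pm\chi$ plus an affine function of $z_x^k,z_y^k$ with coefficients in $\{0,\pm1\}$. Any two pieces share a site. If they share two sites, the sign is the same for both, since both indicators are complemented. We give $g(x,y)$ the opposite sign. Then
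$$g(S_k,S_k)=\tfrac32n_k+a_k+\sum_{x\text{ admits }k}b_{x,k}z_x^k-\Pi_k,\qquad k=1,2,3.\tag{6}$$
Here $\Pi_k\ge0$. The sum $\sum_k\Pi_k$ is zero if no exclusion is violated, and at least $2\delta$ otherwise.

The coefficients $a_k$ and $b_{x,k}$ depend on the switches but not on the placement of the pieces. Since $s^2=O(u)$, they satisfy
$$b_{x,k}=O(s\delta)+2\sum g(x,R),\qquad a_k=-q+O(u\delta)+2\sum(g_R-1).$$
The first sum is over the flipped piece switches of $(x,k)$. The second is over the balancing switches whose pair $R$ lies in $S_k$, and $g_R$ is the entry inside $R$.

**The target.** Define
$$\psi_k=\frac{u+1}{3u+2}(V_1+V_2+V_3)-V_k.$$
By the choice of $\theta$, a piece contributes nothing to $\psi_k$ unless it admits $k$. Hence
$$\psi_k=\hat a_k+\sum_{x\text{ admits }k}\hat b_{x,k}z_x^k,$$
where $\psi_k$ and its coefficients are $O(sM^L)$. If $S_\mu$ has size $u+1$ and the other two sets have size $u$, then
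$$\sum_{k=1}^3\frac{\psi_k}{n_k}=\frac{(u+1)\sum_k\psi_k-\psi_\mu}{u(u+1)}=\frac{V_\mu}{u(u+1)}.\tag{7}$$

**The initial partition.** Apply (S), in units of $\gamma$, to each of the $2s$ families of piece switches. With probability $1-O(s\varepsilon)$, we can flip them so that $|b_{x,k}-\eta\hat b_{x,k}|\le\varepsilon$ for all $x$ and $k$.

After doing so, let $y_k=a_k-\eta\hat a_k$, and let $-a$ be the mean of $y_1,y_2,y_3$. Then $a=q+o(1)$. By Chebyshev's inequality applied to $\sum(g_R-1)$, we have $|y_k+a|=o(N\gamma)$ with probability $1-o(1)$.

Flipping a balancing switch of $S_k$ adds $g(R,R)-g(R',R')$ to $y_k$ and subtracts it from $y_3$. It changes no $b_{x,k}$. Given all entries other than the $g_R$, these increments are independent and uniform on intervals of length $4\gamma$ with centers $O(\delta)$. By (S), with probability $1-o(1)$ we can bring $y_1$ and $y_2$ within $\varepsilon$ of $-a$. The sum of the three numbers is preserved, so $y_3$ is then within $2\varepsilon$ of $-a$.

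This fixes the initial partition. By (6),
$$F=\text{const}+\sum_{k=1}^3\frac{-a+\eta\psi_k-\Pi_k+O(s\varepsilon)}{n_k},\qquad\text{where }\ \eta\psi_k=O(u^{-6}).\tag{8}$$

**The moves.** Consider a state in the segment of Lemma 5. Every move available to K-sets⁺ is of one of the following five kinds.

1. *A legal move of the token system.* By (7) and (8), its gain is $\eta/(u(u+1))$ times the change in value, plus $O(s\varepsilon/u)=o(\eta/u^2)$. By Lemma 5(ii), the gain and the change in value have the same sign whenever the move is examined.

2. *A piece leaves the large set for its other site and violates an exclusion.* The sum $\sum_k1/n_k$ is unchanged. By (8), the gain is $-\Omega(\delta/u)+O(u^{-7})<0$.

3. *A piece leaves a set of size $u$ for its other site.* The sum $\sum_k1/n_k$ grows by at least $2/u^3$. By (8), the gain is at most $-2a/u^3+O(u^{-7})<0$.

4. *Any other move among $S_1,S_2,S_3$.* For these sets $F_k=\frac32-a/n_k+o(1)=1+o(1)$. By (1), the gain is $(\beta_j-\beta_i+o(1))/u$. For a point of a pair, $\beta_i\ge2-o(1)$ and $\beta_j\le\frac32+o(1)$. For a pad, or a piece going to the site it does not admit, $\beta_i=\frac32+o(1)$ and $\beta_j=o(1)$. The gain is negative in all cases.

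5. *A move into a singleton set.* The first fraction in (1) is $O(\delta)$, and the second is at least $(\frac12-o(1))/u$. The gain is negative.

Thus K-sets⁺ reproduces the segment of Lemma 5. Some point moves at least $2^L$ times, and a point moves at most once per iteration. Therefore $I\ge2^L\ge2^{c_1\min\{D,\sqrt n\}}$ for a suitable constant $c_1>0$. ∎

## References

[1] C.-S. Chang, C.-T. Chang, D.-S. Lee and L.-H. Liou, "K-sets⁺: a linear-time clustering algorithm for data points with a sparse similarity measure," arXiv:1705.04249.

[2] C.-S. Chang, W. Liao, Y.-S. Chen and L.-H. Liou, "A mathematical theory for clustering in metric spaces," arXiv:1509.07755.

[3] M. Telgarsky and A. Vattani, "Hartigan's method: k-means clustering without Voronoi," in *Proc. AISTATS*, 2010.

[4] G. França, M. L. Rizzo and J. T. Vogelstein, "Kernel k-groups via Hartigan's method," arXiv:1710.09859.

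[5] B. Manthey, N. Morawietz, J. van Rhijn and F. Sommer, "Complexity of local search for Euclidean clustering problems," arXiv:2312.14916.

[6] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[7] B. Manthey and J. van Rhijn, "Worst-case and smoothed analysis of the Hartigan–Wong method for k-means clustering," arXiv:2309.10368.

[8] R. Elsässer and T. Tscheuschner, "Settling the complexity of local max-cut (almost) completely," arXiv:1004.5329.

[9] Y. Giannakopoulos, A. Grosz and T. Melissourgos, "On the smoothed complexity of combinatorial local search," arXiv:2211.07547.

[10] M. Etscheid and H. Röglin, "Smoothed analysis of local search for the maximum-cut problem," *ACM Trans. Algorithms*, vol. 13, 2017.

[11] A. Bibak, C. Carlson and K. Chandrasekaran, "Improving the smoothed complexity of FLIP for max cut problems," arXiv:1807.05665.

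[12] O. Angel, S. Bubeck, Y. Peres and F. Wei, "Local max-cut in smoothed polynomial time," arXiv:1610.04807.

[13] L. Michel and A. Scott, "Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut," arXiv:2310.19594.

[14] G. S. Lueker, "Exponentially small bounds on the expected optimum of the partition and subset sum problems," *Random Structures and Algorithms*, vol. 12, pp. 51–62, 1998.

[15] A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale and L. Viennot, "Revisiting the random subset sum problem," in *Proc. ESA*, 2023; arXiv:2204.13929.

[16] A. Vattani, "k-means requires exponentially many iterations even in the plane," *Discrete Comput. Geom.*, vol. 45, 2011.
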